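\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\alg}{\mathsf{alg}}
\newcommand{\E}{\mathbb{E}}

\title{Optimal Non-Clairvoyant Flow Time Scheduling\\ with Constantly Many Preemptions per Job}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A scheduler that does not know job sizes protects short jobs by preempting long ones, usually once for every doubling of the work they have received. Recent work uses job-size predictions to reduce this overhead for total completion time. We show that for total flow time on a single machine, with jobs arriving online, the optimal competitive ratio needs neither this overhead nor predictions. We give a randomized non-clairvoyant algorithm that is $O(\log n)$-competitive and never makes more than $10n$ preemptions on $n$ jobs, whatever their sizes. Both bounds are optimal up to constant factors. We also determine the trade-off for smaller budgets up to logarithmic factors: with one preemption per $\kappa$ jobs, a ratio of $O(\kappa\log^2 n)$ is achievable, while for large $\kappa$ and $n$ even clairvoyant algorithms have ratio $\Omega(\kappa\log n/\log\kappa)$.
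\end{abstract}

\section{Introduction}

The \emph{flow time} of a job, the time from its arrival to its completion, is the standard measure of latency. When job sizes are known, Shortest Remaining Processing Time (SRPT) minimizes the total flow time on a single machine~\cite{Sch68}. It preempts only when a job arrives, so it makes fewer than $n$ preemptions on $n$ jobs.

When sizes are unknown, the setting is called \emph{non-clairvoyant}. Here deterministic algorithms have competitive ratio $\Omega(n^{1/3})$ and randomized algorithms have ratio $\Omega(\log n)$~\cite{MPT94}. A randomized version of Multi-Level Feedback (MLF) attains the latter bound~\cite{KP03,BL04}. However, it may preempt a job in every queue that the job passes through. This amounts to $\Theta(n\log P)$ preemptions in the worst case, where $P$ is the ratio of the largest to the smallest size. Such a dependence on sizes looks inherent: a deterministic algorithm that preempts a job of size $x$ only $o(\log x)$ times has ratio $\Omega(n)$, even when all jobs arrive together~\cite{MPT94}.

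Blue, Im, and Lindermayr~\cite{BIL26} recently asked for the trade-off between latency and preemption, and used predictions to get around this barrier. Given underestimates $\hat p_j$ of the sizes $p_j$, their algorithms are $O(1)$-competitive for total completion time and make $O(\sum_j(1+\log(p_j/\hat p_j)))$ preemptions. Their guarantees do not carry over to flow time when jobs arrive over time, and their overhead is constant per job only when the predictions are good.

We determine this trade-off for flow time on a single machine. It turns out that random sampling can take the place of predictions. One algorithm has both the optimal non-clairvoyant competitive ratio and, up to a constant factor, the worst-case preemption count of SRPT.

\subsection{Summary of our results}

\noindent\textbf{Problem setup:} Jobs $1,\dots,n$ have release times $r_1\le\dots\le r_n$ and sizes $p_j>0$. A single unit-speed machine runs one job at a time. The algorithm learns of job $j$ at time $r_j$, and learns $p_j$ only at the job's completion time $C_j$. A job is \emph{alive} during $[r_j,C_j)$. The objective is $\sum_j(C_j-r_j)$, which is the integral over time of the number of alive jobs. A \emph{preemption} occurs whenever the machine stops running an unfinished job.

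An algorithm is \emph{$c$-competitive} if, on every fixed instance, its expected objective is at most $c$ times the offline optimum $\opt$. The optimum may preempt freely. Throughout, $n\ge2$, and ``per job'' means the total number of preemptions divided by the number of jobs.

\begin{itemize}
\item \textbf{Constantly many preemptions per job:} Our main result is a randomized non-clairvoyant algorithm that is $O(\log n)$-competitive and makes at most $10n$ preemptions for every outcome of its random choices (Theorems~\ref{thm:preempt} and~\ref{thm:ratio}). It needs no extra speed and no information about $n$ or the range of the sizes.

\item \textbf{Fewer preemptions than jobs:} For every integer $\kappa\ge1$, there is a randomized non-clairvoyant algorithm that is $O(\kappa\log^2n)$-competitive and makes at most $11n/\kappa$ preemptions (Theorem~\ref{thm:bundle}).

\item \textbf{Lower bound:} For $\kappa\ge96$ and $n\ge(16\kappa)^4$, every randomized online algorithm with at most $1/\kappa$ expected preemptions per job has ratio $\Omega(\kappa\log n/\log\kappa)$, even if it learns sizes on arrival (Theorem~\ref{thm:lower}). The same proof shows that no algorithm with $o(n)$ preemptions is $O(\log n)$-competitive.
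\end{itemize}

Together with the $\Omega(\log n)$ bound of~\cite{MPT94}, the last result shows that neither guarantee of the main result can be improved by more than a constant factor. To our knowledge, no non-clairvoyant flow time algorithm with a polylogarithmic ratio was previously known to have a preemption count bounded by \emph{any} function of $n$.

\subsection{Our approaches and contributions}

MLF keeps jobs in levels and always serves the lowest one. It promotes a job when the job reaches a checkpoint, which grows geometrically with the level. Our algorithm, \textbf{Sampled Multi-Level Feedback (SMLF)}, changes this in three ways.

First, it promotes jobs in batches. It runs the jobs of a batch in random order. As soon as those that reach their checkpoint outnumber those that complete, it promotes all the rest without running them. All but one of the resulting preemptions can be charged to completions. In expectation, the wrongly promoted jobs are no more numerous than the rightly promoted ones.

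Second, a new job enters \emph{directly below the lowest level in use}. Batching alone saves nothing when a single job climbs through many empty levels. Our rule keeps the levels in use consecutive, so a climbing batch keeps meeting other jobs, and only $O(n)$ batches are ever formed. As in the Predicted MLF algorithm of~\cite{BIL26}, a job skips the low levels, but here its starting level comes from the state of the queues. This level may overestimate the job's size badly. That is affordable because each level holds only one job that entered in this way.

Third, when all jobs have passed the highest level, we run one random job with no checkpoint and move everybody to the scale that it reaches. This removes the last dependence on $P$.

The main difficulty in the analysis is a selection effect. Each batch is handled well on average, but the batches that are still present at a given time may be precisely the unlucky ones. We overcome this with a bound, for each level, that depends on the instance and the time but not on our random choices (Lemma~\ref{lem:budget}). It tells us in advance which batches can matter, and linearity of expectation then applies to them.

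We use several known ideas. Randomizing the checkpoints, so that few jobs are stopped just before they complete, is due to Kalyanasundaram and Pruhs~\cite{KP03}. Comparing volumes level by level, over only $O(\log n)$ relevant levels, follows~\cite{BL04,LR07}. Sampling jobs to estimate their median size was used for total completion time by Im, Kumar, Montazer Qaem, and Purohit~\cite{IKQP23}.

\subsection{Further related work}

\textbf{Limited preemption.} With known sizes and no preemption, the optimal randomized ratio for flow time is $\Theta(\sqrt n)$ if $n$ is known, and linear otherwise~\cite{ES03,GSYZ25}. Bartal et al.~\cite{BLSS06} add a charge per preemption to the objective, again with known sizes. For non-clairvoyant completion time objectives, J\"ager et al.~\cite{JKSW26} study preemptions that lose part of a job's progress. The results of~\cite{BIL26} also cover unrelated machines and malleable jobs, which we do not consider.

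\textbf{Flow time with extra resources or information.} Constant ratios are possible with a slightly faster machine~\cite{KP00} or with size estimates of bounded error~\cite{ALT21}. The Balanced MLF algorithm of Gupta et al.~\cite{GKL26} handles estimates that arrive while a job runs. Its preemption bound is $O(\sum_j(1+\log p_j))$ for integer sizes.

\section{Constantly many preemptions per job}\label{sec:main}

Our algorithm never idles while a job is alive. Whenever no job is alive it starts afresh, numbering jobs from $1$ again. It therefore suffices to consider one busy period $[0,T]$, where $r_1=0$ and $T=\sum_jp_j\le\opt$. We write $q_j(t)$ for the processing that job $j$ has received by time $t$, and $p(S):=\sum_{j\in S}p_j$.

\paragraph{Checkpoints.} Let $d_j:=\lceil2\log_2(j+1)\rceil$. Each job $j$ independently draws $X_j\in\{0,\dots,d_j\}$, with $\Pr[X_j=x]=2^{-x-1}$ for $x<d_j$ and $\Pr[X_j=d_j]=2^{-d_j}$. Its \emph{checkpoints} are
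\[
\theta_{j,k}:=(2-X_j/d_j)\cdot4^k\in[4^k,2\cdot4^k],\qquad k\in\mathbb Z.
\]
We call $j$ \emph{$k$-long} if $p_j>\theta_{j,k}$.

\paragraph{Sweeps.} A \emph{$k$-sweep} of a set $S$ of alive jobs draws a fresh uniformly random order of $S$ and \emph{takes up} the jobs in this order. It runs each job $j$ until $j$ completes or its total processing is at least $\theta_{j,k}$, which may take no time. If $j$ is then unfinished, it \emph{survives}. The sweep stops as soon as its survivors outnumber its completed jobs, or the order is exhausted. Its \emph{output} is the set of unfinished jobs of $S$.

\subsection{Algorithm: SMLF}

SMLF maintains a \emph{pool} $W_k$ of jobs for every level $k\in\mathbb Z$, and a set of \emph{open} levels.

\begin{enumerate}
\item \textbf{Serve the lowest open level $k$.} If it has a round in progress, continue that round. Otherwise, if $W_k=\emptyset$, close level $k$. Otherwise, start a \emph{round}:
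\begin{enumerate}[nosep]
\item Remove all jobs from $W_k$. They form the \emph{batch} of the round.
\item Run a $(k-1)$-sweep of the batch, called the \emph{filter}.
\item Run a $k$-sweep of the filter's output, called the \emph{main sweep}.
\item Add the output of the main sweep to $W_{k+1}$.
\end{enumerate}

\item \textbf{Probe when no level is open.} If the last open level $k$ closes while jobs are alive, they are all in $W_{k+1}$. Choose one of them, the \emph{pivot}, uniformly at random. Run it until it completes or a new job arrives, and let $e$ be its total processing at that time. Set
\[
\ell:=\max\{k+1,\ \lfloor\log_4e\rfloor-1\},
\]
where $\log_40=-\infty$. Move the unfinished jobs of $W_{k+1}$ to $W_\ell$ and open level $\ell$. The probe is a \emph{leap} if $\ell>k+1$.

\item \textbf{Insert arrivals below the lowest level.} When job $j$ arrives, first end the probe if one is running. Let $k$ be the lowest open level, and suspend its round if it has one. Open level $k-1$ with $W_{k-1}:=\{j\}$.
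\end{enumerate}

The jobs released at time $0$ are not inserted by Step~3. Instead they begin with a probe with $k=-\infty$, which lasts a positive time and counts as a leap. At any later instant, completions and steps that take no time come first, followed by arrivals in index order. Words such as ``after'' refer to this order of events.

An alive job is \emph{at level $k$} if it is in $W_k$ or in the batch of a round in progress at level $k$. The rules directly give the following.

\begin{observation}\label{obs:basic}
The open levels form an interval. The highest was opened by the latest probe, and the others by arrivals. Successive probes open strictly increasing levels. The level of a job never decreases, and a job takes part in at most one round of each level.
\end{observation}

\begin{observation}\label{obs:cut}
When a round of level $k$ starts, or an arrival opens level $k$, no job is at a level below $k$.
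\end{observation}

We bound the preemptions first.

\begin{theorem}\label{thm:preempt}
SMLF makes at most $10n$ preemptions.
\end{theorem}

\begin{proof}
Every probe ends with its own arrival or completion, so there are at most $2n$ probes. Hence levels are opened at most $3n$ times, and at most $3n$ rounds are the first since their level was opened.

Consider any other round, say of level $k$. By Observation~\ref{obs:cut}, its jobs arrived after the previous round of level $k$ started. Charge the round to the first arrival after that start. Level $k$ was the lowest open level at this arrival, and our round is the next one to start at that level. So each arrival is charged at most once. In total there are at most $4n$ rounds, and thus at most $8n$ sweeps.

A preemption occurs only when a job arrives or survives. In each sweep, the survivors exceed the completions by at most one. The number of preemptions is therefore at most $n+(n+8n)$.
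\end{proof}

\subsection{Analysis of the competitive ratio}

\begin{theorem}\label{thm:ratio}
SMLF is $O(\log n)$-competitive for minimizing the total flow time on a single machine.
\end{theorem}

The proof takes several lemmas. The first two describe the effect of the random orders and of the random checkpoints.

\begin{lemma}\label{lem:sweep}
Condition on all checkpoints and on the history before a $k$-sweep starts. Suppose its input contains $h$ jobs that are $k$-long. Then its output contains all of them, is empty if $h=0$, and has expected size at most $2h$.
\end{lemma}

\begin{proof}
A job that is taken up survives if and only if it is $k$-long, regardless of suspensions. This gives the first two statements. Let $g$ be the size of the input. We may assume $g>2h>0$.

The output contains a job that is not $k$-long only if the $k$-long jobs are a strict majority in some prefix of the order. By the reflection principle, this holds for $\binom g{h-1}$ of the $\binom gh$ placements of the $k$-long jobs. Its probability is thus $h/(g-h+1)$, and the expected size of the output is at most $h+(g-h)\cdot h/(g-h+1)\le2h$.
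\end{proof}

From now on, fix a time $t\in(0,T)$ that is not a release time. Let $N$ be the number of jobs released before $t$, and let $J_a:=\{a,\dots,N\}$. Let $O$ be the set of jobs alive at $t$ in a fixed optimal schedule, and let $m:=|O|$. Since $t$ lies in the busy period, $m\ge1$.

Set $\delta:=1/d_n=\Theta(1/\log n)$. Job $j$ is \emph{tight} if $0<p_j-\theta_{j,i}<\delta4^i$ for some integer $i$, and \emph{loose} otherwise.

\begin{lemma}\label{lem:loose}
For every $k$ there is a random variable $Z_k\ge0$, determined by the checkpoints, such that $\E[Z_k]\le5$ and, for all $a$,
\[
|\{j\in J_a: j\text{ is $k$-long}\}|\le5\,|\{j\in J_a: j\text{ is $k$-long and loose}\}|+Z_k.
\]
\end{lemma}

\begin{proof}
Let $Y_j:=1$ if $j$ is $k$-long and tight and $X_j<d_j$. Let $Y_j:=-4$ if $j$ is $k$-long and loose. Otherwise let $Y_j:=0$.

Tightness at $i$ requires $4^i<p_j<4^{i+1}$, so $p_j$ determines $i$. It also confines $X_j/d_j$ to an open interval of length $\delta\le1/d_j$. Hence at most one value $x$ of $X_j$ makes $j$ tight. If $x<d_j$, the value $x+1$ is at least half as likely, makes $j$ loose, and lowers its checkpoints. Therefore $\Pr[Y_j=1]\le2\Pr[Y_j=-4]$, and
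\[
\E\bigl[(5/4)^{Y_j}\bigr]=1+\tfrac14\Pr[Y_j=1]-\bigl(1-(4/5)^4\bigr)\Pr[Y_j=-4]\le1.
\]

Let $M:=\max_{1\le a\le N+1}\sum_{j\in J_a}Y_j\ge0$. The $Y_j$ are independent, so the maximal inequality for nonnegative supermartingales gives $\Pr[M\ge z]\le(4/5)^z$. Thus $\E[M]\le4$. Take $Z_k:=M+|\{j:X_j=d_j\}|$. The second term has expectation at most $\sum_{j\ge1}(j+1)^{-2}<1$.
\end{proof}

\paragraph{The state at time $t$.} If a probe is running at $t$, we describe the state as if the probe ended at $t$. This is only a way of counting the alive jobs and does not change the run.

Let $\ell$ be the highest open level at $t$. Level $k$ is \emph{present} if it is open or $k=\ell+1$. Every alive job is at a present level. The \emph{base} of a present level $k<\ell$ is the job whose arrival opened it. Levels $\ell$ and $\ell+1$ have base $1$. A job is \emph{$k$-exceptional} if it was the pivot of a probe that ended by time $t$ with $e>4^{k-1}$.

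\begin{lemma}\label{lem:structure}
Let level $k$ be present with base $a$.
\begin{enumerate}[label=(\alph*),nosep]
\item All jobs at level $k$ are in $J_a$, and throughout $[r_a,t]$ the machine runs jobs of $J_a$.
\item Every $j\in J_a$ has $q_j(t)\le4^{k+2}$.
\item At most three jobs of $J_a$ are $k$-exceptional. Any other $j\in J_a$ has $q_j(t)\le\theta_{j,k}$, and until time $t$ it can be processed beyond $\theta_{j,k-1}$ only in a main sweep of level $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $k<\ell$, level $k$ has been open since job $a$ arrived. Since then there has been no probe and only levels up to $k$ have been served. By Observation~\ref{obs:cut} these levels hold only jobs of $J_a$. All three statements follow.

If $k\ge\ell$, then (a) is trivial, and all rounds so far had level at most $k$. A probe that opens level $\ell'\le k$ has $e<4^{\ell'+2}\le4^{k+2}$, which gives (b). If it also has $e>4^{k-1}$, then $\ell'\ge k-2$. Distinct probes open distinct levels, which gives (c).
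\end{proof}

The next lemma limits the number of jobs that have substantial work left. It is essential that the bounds $b_k$ are not random.

\begin{lemma}\label{lem:budget}
There are integers $b_k\ge1$, depending only on the instance and on $t$, with the following properties.
\begin{enumerate}[label=(\roman*),nosep]
\item Whenever level $k$ is present with base $a$, at most $b_k$ jobs $j\in J_a$ satisfy both $p_j>4^{k-1}$ and $p_j-q_j(t)\ge\delta4^{k-1}$.
\item For every finite set $\mathcal K$ of levels, $\sum_{k\in\mathcal K}b_k=O(m(|\mathcal K|+\log n))$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof let $r_{N+1}:=t$. For $1\le a\le N+1$ define
\[
\sigma(a):=t-r_a-p(J_a\setminus O),\qquad u_k(a):=\sum_{j\in J_a}\min\{p_j,4^k\}-(t-r_a).
\]
We have $\sigma(a)\ge0$, because the optimum processes all of $J_a\setminus O$ within $[r_a,t]$.

Let $a_k$ be the smallest maximizer of $u_k$. Since $u_{k+1}-u_k$ is non-increasing in $a$, we have $a_{k+1}\le a_k$. Since $t>r_N$, we have $a_k=N+1$ for all sufficiently small $k$. Let $I_k:=J_{a_k}\setminus J_{a_{k-1}}$ and $o_k:=|O\cap I_k|$, so that $\sum_ko_k\le m$. From $u_k(a_k)\ge u_k(a_{k-1})$ we get
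\[
r_{a_{k-1}}-r_{a_k}\le\sum_{j\in I_k}\min\{p_j,4^k\}\le p(I_k\setminus O)+o_k4^k.
\]
Equivalently, $\sigma(a_k)\le\sigma(a_{k-1})+o_k4^k$. As $\sigma(N+1)=0$, it follows that
\begin{equation}\label{eq:slack}
\sigma(a_k)\le\sum_{i\le k}o_i4^i.
\end{equation}
Define
\[
V_k:=64\sum_{i\le k+2}o_i4^i,\qquad b_k:=2m+\Bigl\lfloor\frac{V_k}{\delta4^{k-1}}\Bigr\rfloor.
\]
Then $\sum_kV_k/4^k=64\sum_io_i\sum_{k\ge i-2}4^{i-k}=O(m)$, which proves (ii).

For (i), let level $k$ be present with base $a$, and let $a':=a_{k-2}$. At most $m$ of the jobs to be counted are in $O$. Next,
\[
0=u_{k-2}(N+1)\le u_{k-2}(a')\le m4^{k-2}-\sum_{j\in J_{a'}\setminus O}(p_j-4^{k-2})^+-\sigma(a').
\]
So at most $m/3$ jobs of $J_{a'}\setminus O$ have size above $4^{k-1}$.

It remains to consider the jobs of $I\setminus O$, where $I:=J_a\setminus J_{a'}$. We may assume $a<a'$. For every $c$ with $a<c\le N+1$, Lemma~\ref{lem:structure} gives
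\begin{equation}\label{eq:busy}
r_c-r_a\le\sum_{a\le j<c}q_j(t)\le\sum_{a\le j<c}\min\{p_j,4^{k+2}\}.
\end{equation}
Thus $u_{k+2}(a)\ge u_{k+2}(c)$ for all $c>a$, which implies $a_{k+2}\le a$. Hence $|O\cap I|\le\sum_{i=k-1}^{k+2}o_i$. Using \eqref{eq:busy} with $c=a'$, and then \eqref{eq:slack}, we obtain
\begin{align*}
\sum_{j\in I\setminus O}(p_j-q_j(t))
&\le p(I\setminus O)-(r_{a'}-r_a)+\sum_{j\in O\cap I}q_j(t)\\
&\le\sigma(a')-\sigma(a)+4^{k+2}|O\cap I|\le V_k.
\end{align*}
So at most $V_k/(\delta4^{k-1})$ jobs of $I\setminus O$ have remaining size at least $\delta4^{k-1}$.
\end{proof}

\paragraph{Counting alive jobs.} A job alive at $t$ is a \emph{leaper} if it was put on its current level by a leap. Let $L$ be the number of leapers, and let $A_k$ be the number of other jobs at level $k$ at time $t$.

\begin{lemma}\label{lem:level}
For every $k$, we have $\E[A_k]=O(b_k)$.
\end{lemma}

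\begin{proof}
Condition on the checkpoints. In this proof, \emph{long} means $(k-1)$-long. Let $B:=b_k+3$. Let $j^*$ be the $(B+1)$-th largest index of a loose long job in $J_1$, or $0$ if there is no such index. Let $D$ be the set of long jobs in $J_{j^*+1}$. Both $j^*$ and $D$ are now fixed, and $|D|\le5B+Z_{k-1}$ by Lemma~\ref{lem:loose}. We define two random variables $U$ and $R$, bound their expectations, and then bound $A_k$ in terms of them.

\emph{The variable $U$.} Consider all main sweeps of level $k-1$ whose input contains no long job outside $D$. Let $U$ be the total size of their outputs. Whether a sweep is counted is determined before its order is drawn, and each job is in at most one of these sweeps. Lemma~\ref{lem:sweep} therefore gives $\E[U]\le2|D|$.

\emph{The variable $R$.} If $j^*\ge1$, call the first round of level $k$ that starts after the arrival of $j^*$ \emph{critical}. Suppose its batch contains $h$ long jobs, of which $h'$ are loose. If the critical round exists and
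\begin{equation}\label{eq:critical}
h\le5(h'+B+3)+Z_{k-1},
\end{equation}
let $R$ be the length of the longest final segment of the order of its main sweep that contains at most $B$ loose long jobs. Otherwise let $R:=0$.

These conditions are determined when the round starts. By Lemma~\ref{lem:sweep}, its filter outputs $g$ jobs, where $\E[g]\le2h$, and these include the $h'$ loose long jobs. If $h'\le B$, then $R=g$. If $h'>B$, the $(B+1)$-th loose long job from the end of a random order has expected position $(B+1)(g+1)/(h'+1)$ from the end, and $R$ is one less than this position. In both cases, the expectation of $R$ given the filter's output is at most $g\min\{1,\frac{B+1}{h'+1}\}$. By \eqref{eq:critical},
\[
2h\min\Bigl\{1,\frac{B+1}{h'+1}\Bigr\}\le10(B+1)+10(B+3)+2Z_{k-1}.
\]
So $\E[R]=O(B+Z_{k-1})$.

\emph{Bounding $A_k$.} We show that every run satisfies
\begin{equation}\label{eq:pathwise}
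A_k\le(1+U)+R+1+(5B+Z_k).
\end{equation}
Taking expectations, also over the checkpoints, then proves the lemma.

We may assume that level $k$ is present, with base $a$. Below, ``round'' means a round of level $k$ that started after job $a$ arrived and by time $t$. A loose long job with $q_j(t)\le\theta_{j,k-1}$ has size above $4^{k-1}$ and remaining size at least $\delta4^{k-1}$. Lemmas~\ref{lem:structure}(c) and~\ref{lem:budget}(i) thus give our first fact.
\begin{itemize}
\item[(F1)] At most $B$ loose long jobs of $J_a$ have not been taken up by a main sweep of level $k$ by time $t$.
\end{itemize}
The \emph{cut} of a round is the index $c$ such that exactly the jobs $1,\dots,c-1$ arrived before the round started. We also call $a$ a cut.
\begin{itemize}
\item[(F2)] If $c>j^*$ is a cut, then at most $1+U$ of the jobs counted by $A_k$ are in $J_c$.
\end{itemize}
Indeed, each such job other than $a$ reached level $k$ in the output of a main sweep of level $k-1$. The input of that sweep lies in $J_c$, by Observation~\ref{obs:cut} or because $c=1$. Its long jobs are therefore in $D$, and the sweep is counted in $U$.

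If no round has begun its main sweep, then $a>j^*$ by (F1), and $A_k\le1+U$ by (F2). Otherwise, let $\rho$ be the last round that has begun its main sweep, and let $c$ be its cut. Let $c'$ be the cut of the preceding round, or $a$ if there is none. By Observation~\ref{obs:cut}, the batch of $\rho$ lies in $J_{c'}\setminus J_c$, and every job at level $k$ is in this batch or in $J_c$.

No job of $J_c$ has been in a main sweep of level $k$, so $c>j^*$ by (F1). By (F2), the set $J_c$ contributes at most $1+U$ to $A_k$. This proves \eqref{eq:pathwise} if $\rho$ has ended. If $c'>j^*$, then \eqref{eq:pathwise} follows from (F2) applied to $c'$.

In the remaining case, $\rho$ is in progress and $c'\le j^*<c$. Then $\rho$ is the critical round. When $\rho$ started, no job of $J_{c'}\setminus J_c$ had been in a round of level $k$. By Lemma~\ref{lem:structure}(c), all but at most three of the long jobs in this set were then unfinished, and so they are in the batch. Hence $J_{c'}$ contains at most $h'+3+B$ loose long jobs, and Lemma~\ref{lem:loose} yields \eqref{eq:critical}.

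We count the unfinished jobs of the batch. Those that the main sweep has not taken up form a final segment of its order, so by (F1) there are at most $R$ of them. At most one job is running or suspended. The others are survivors of the main sweep, and hence are $k$-long. A loose $k$-long job of $J_a$ that is not $k$-exceptional has remaining size at least $\delta4^k$. By Lemma~\ref{lem:budget}(i), the set $J_a$ thus contains at most $B$ loose $k$-long jobs. By Lemma~\ref{lem:loose}, it contains at most $5B+Z_k$ jobs that are $k$-long. This proves \eqref{eq:pathwise}.
\end{proof}

\begin{lemma}\label{lem:leap}
If $t\ge T/n$, then $\E[L]=O(m\log n)$.
\end{lemma}

\begin{proof}
Suppose $L>0$. Then the latest probe was a leap to level $\ell$, and $L\le|S|$, where $S$ is the set from which its pivot was drawn. The pivot has size at least $e\ge4^{\ell+1}$. Earlier probes opened levels at most $\ell-2$, so every other job has $q_j(t)\le2\cdot4^\ell$. Since $\sum_{j\in J_1}q_j(t)=t\ge p(J_1\setminus O)$, Lemma~\ref{lem:structure}(b) gives
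\[
\sum_{j\in J_1\setminus O}(p_j-q_j(t))\le\sum_{j\in O}q_j(t)\le16m\cdot4^\ell.
\]
Hence at most $1+m+8m\le10m$ jobs of $J_1$ have size at least $4^{\ell+1}$. In particular, at most $10m$ jobs of $S$ are at least as large as the pivot. Call a probe with this property \emph{unlucky}. Given the history before it, any probe is unlucky with probability at most $10m/|S|$.

Moreover, $t\le n4^{\ell+2}$ implies $e\ge\tau:=T/(4n^2)$, so the probe does not end before time $\tau$. It must therefore start after the last arrival that precedes time $\tau$. Let $Q$ be the number of probes that start after this arrival. We have shown that $L$ is at most the sum of $|S|$ over the unlucky ones among them. So $\E[L]\le10m\,\E[Q]$, and it remains to prove $\E[Q]=O(\log n)$.

Consider a probe that starts at time $\tau$ or later, when level $k$ closes. No job has received more than $4^{k+2}$ processing, so $\tau\le n4^{k+2}$. Since $W_{k+1}\ne\emptyset$, some job is $k$-long by Lemma~\ref{lem:sweep}, so $4^k<T$. Distinct probes have distinct values of $k$. Thus there are $O(\log n)$ such probes.

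The other probes counted by $Q$ start before $\tau$, with no arrivals between their starts. Let $g_i$ be the number of alive jobs when the $i$-th of them starts, or $0$ if it does not exist. Suppose it exists and its pivot has size $p$. Let $v$ be the number of alive jobs larger than $p$. Then $v$ is stochastically dominated by the uniform distribution on $\{0,\dots,g_i-1\}$, so the conditional expectation of $\sqrt v$ is at most $\frac23\sqrt{g_i}$.

If $g_{i+3}>0$, then probes $i$, $i+1$, and $i+2$ end with completions, and each is followed by exactly one round. The third of these rounds has level $k\ge\lfloor\log_4p\rfloor+1$, so at most $v$ of its jobs are $k$-long. Its output has size $g_{i+3}$. By Lemma~\ref{lem:sweep}, the expectation of $g_{i+3}$, given the history up to the choice of the $i$-th pivot, is at most $2v$. Jensen's inequality now gives
\[
\E\bigl[\sqrt{g_{i+3}}\bigr]\le\tfrac{2\sqrt2}3\,\E\bigl[\sqrt{g_i}\bigr]\le0.95\,\E\bigl[\sqrt{g_i}\bigr].
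\]
Therefore $\Pr[g_i\ge1]\le\min\{1,\sqrt n\cdot0.95^{\lfloor(i-1)/3\rfloor}\}$, and these probabilities sum to $O(\log n)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ratio}]
Let $\mathcal K:=\{k: T/(16n^2)\le4^k\le4T\}$, so that $|\mathcal K|=O(\log n)$. No job is ever at a level above $\mathcal K$. Indeed, a main sweep adds jobs to $W_k$ only if some job is $(k-1)$-long, a leap to level $k$ needs a job of size at least $4^{k+1}$, and arrivals are inserted below an open level.

Call a time $t$ \emph{negligible} in a given run if $t<T/n$, or if the machine is executing a round of a level below $\mathcal K$. Each job receives at most $T/(8n^2)$ processing in such rounds. The negligible times thus have measure at most $2T/n$, and contribute at most $2T$ to the objective.

At any other time, every alive job is at a level in $\mathcal K$. This is clear during a round. During a probe, all alive jobs are counted at a level $\ell$ with $T/n\le t\le n4^{\ell+2}$. Making the dependence on $t$ explicit, Lemmas~\ref{lem:budget}(ii), \ref{lem:level}, and~\ref{lem:leap} give
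\begin{align*}
\E[\alg]&\le2T+\int_{T/n}^T\Bigl(\E[L(t)]+\sum_{k\in\mathcal K}\E[A_k(t)]\Bigr)\,dt\\
&\le2T+O(\log n)\int_0^Tm(t)\,dt=O(\log n)\cdot\opt.\qedhere
\end{align*}
\end{proof}

\section{Fewer preemptions than jobs}\label{sec:bundle}

We can reduce the number of preemptions further by running SMLF on bundles of jobs.

\paragraph{The algorithm.} Fix an integer $\kappa\ge1$. Bundle $i$ consists of jobs $(i-1)\kappa+1,\dots,i\kappa$. It is \emph{sealed} at time $r'_i:=r_{i\kappa}$. At that time its remaining work $p'_i>0$ is released to SMLF as one job. Running a bundle means running its members in index order. When SMLF has no alive bundle, we run the jobs that are not yet sealed, also in index order.

\begin{theorem}\label{thm:bundle}
This algorithm is non-clairvoyant, makes at most $11n/\kappa$ preemptions, and is $O(\kappa\log^2n)$-competitive for total flow time.
\end{theorem}

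\begin{proof}
SMLF only needs to be told when a bundle completes, so the algorithm is non-clairvoyant. A job is preempted only when a bundle is preempted or sealed. Theorem~\ref{thm:preempt} then gives the preemption bound.

The times at which SMLF is busy do not depend on its random choices. By induction on $i$, neither does $p'_i$. So the sealed bundles form a fixed instance $I'$, to which Theorem~\ref{thm:ratio} applies. Let $T:=\sum_jp_j\le\opt$. Fewer than $\kappa$ alive jobs are unsealed at any time, and jobs are alive for a total time of $T$. Hence
\[
\E[\alg]\le\kappa\cdot O(\log n)\cdot\opt(I')+\kappa T.
\]
It suffices to show that $\opt(I')\le\opt+O(T\log n)$.

Obtain $I''$ from $I'$ by deleting the bundles of size below $T/n^2$. Their total size is at most $T/n$. Inserting them with top priority into a schedule for $I''$ delays every other bundle by at most $T/n$, and gives each of them flow time at most $T/n$. So $\opt(I')\le\opt(I'')+T$.

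Fix a time $t$, and let $O$ be the set of jobs alive at $t$ in an optimal schedule for the original instance. A bundle of $I''$ is \emph{clean} if it is sealed by time $t$ and contains no job of $O$. The clean bundles fall into $O(\log n)$ size classes $[2^z,2^{z+1})$. Discard the last two clean bundles of each class, or all of them if there are fewer. Let $F$ be the set of the remaining clean bundles.

For every $i\in F$, two discarded bundles of the same class come after $i$, and their total size is at least $p'_i$. Therefore
\[
\sum_{i'\in F,\ i'\ge i}p'_{i'}\le\sum_{i'>i,\ i'\text{ clean}}p'_{i'}\le t-r'_i.
\]
The last step holds because the optimum processes all members of these clean bundles within $[r'_i,t]$. So running $F$ in index order completes it by time $t$, and leaves at most $|O|+O(\log n)$ bundles of $I''$ alive.

At every time, SRPT has the fewest alive jobs among all schedules~\cite{Sch68}. On $I''$ it thus has at most $|O|+O(\log n)$ alive bundles at time $t$, and it is busy for a total time of at most $T$. Integrating over $t$ gives $\opt(I'')\le\opt+O(T\log n)$.
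\end{proof}

Theorem~\ref{thm:lower} in the appendix shows that the linear dependence on $\kappa$ is necessary up to a logarithmic factor.

\section{Conclusions}

On a single machine, $\Theta(1)$ preemptions per job are necessary and sufficient for the optimal non-clairvoyant competitive ratio for total flow time. The size-dependent overhead of MLF can be removed by sampling, without predictions.

For sublinear budgets, a gap of $O(\log n\log\kappa)$ remains between our upper and lower bounds. It is also open whether constantly many preemptions per job suffice on parallel machines or for weighted flow time. Our analysis uses that only the lowest level is ever served, so these settings appear to need new ideas.

\appendix
\section{Trade-off lower bound}

Suppose small jobs arrive with gaps between them while a large job is waiting. An algorithm must then idle in the gaps, preempt often, or let the small jobs pile up. We force this choice at many scales. As in~\cite{MPT94,LR07}, a final stream of tiny jobs turns a backlog into a large flow time.

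\begin{theorem}\label{thm:lower}
Let $\kappa\ge96$ be an integer and let $n\ge(16\kappa)^4$. Consider a randomized online algorithm that learns each size on arrival, and that makes at most $1/\kappa$ preemptions per job in expectation on every instance. Its competitive ratio on instances with at most $n$ jobs is $\Omega(\kappa\log n/\log\kappa)$.
\end{theorem}

\begin{proof}
Set
\[
K:=\Bigl\lfloor\frac{\log n}{4\log(16\kappa)}\Bigr\rfloor,\qquad x_i:=(16\kappa)^{-i},\qquad y:=\frac{x_K}2,\qquad H:=\frac{48K}{x_K}.
\]
Let $c$ be the competitive ratio. We show that $c=\Omega(\kappa K)$, so we may assume $c\le\kappa K$.

\emph{The instances.} A \emph{block} begins with the release of a job of size $1$. From the same time on, \emph{phases} $1,\dots,K$ follow one another. The number of \emph{slots} in each phase is drawn independently and uniformly from $\{1,\dots,\kappa\}$. A slot of phase $i$ has length $4x_i$ and begins with the release of a job of size $x_i$. Phase $i$ lasts at most $x_{i-1}/4$, so for every $i\ge0$ the phases after phase $i$ last at most $x_i/2$ together. The length of a block is the total size of its jobs, which lies in $[1,2]$.

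The random instance $I_0$ consists of $H$ consecutive blocks. Let $t_\rho$ be the end of the last phase of block $\rho$. Instance $I_\rho$ agrees with $I_0$ before time $t_\rho$. From $t_\rho$ on, it releases only a \emph{stream}: one job of size $y$ every $y$ time units, for $H$ time units. Each of these instances has at most $H(1+K\kappa+1/y)\le(16\kappa)^{4K}\le n$ jobs.

Running every job of size below $1$ on arrival, and the unit jobs in the gaps, keeps at most two jobs alive. Hence $\opt(I_\rho)\le2(3H+1)\le8H$.

\emph{The backlog must be small.} Run the algorithm on $I_0$. Let $\Phi_\rho$ be the larger of two quantities at time $t_\rho$: the total remaining work, and the number of jobs with remaining size at least $y$.

On $I_\rho$, at least $\Phi_\rho$ jobs are alive throughout the stream. For the first quantity, the remaining work never falls below its value at $t_\rho$, and all sizes are at most $1$. For the second, within time $s$ the algorithm completes at most $\lfloor s/y\rfloor$ jobs that need $y$ or more processing, and at least as many stream jobs arrive. Therefore
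\begin{equation}\label{eq:phi}
\E[\Phi_\rho]\le8c\qquad\text{for all }\rho.
\end{equation}
Here and below, expectations are over both the instance and the algorithm. At least $t_H$ work is released before $t_H$. So the expected idle time before $t_H$ is at most $\E[\Phi_H]\le8\kappa K$.

\emph{Large jobs run for long stretches.} Let $\mu:=H(\kappa+1)/2$ and fix $i\in\{1,\dots,K\}$. Over all blocks, the phases numbered $i$ have expected total length $4\mu x_i$. The jobs of size at most $x_i$ have expected total size at most $\frac32\mu x_i$. The expected idle time in these phases is at most $8\kappa K\le\frac12\mu x_i$. Thus the algorithm spends expected time at least $2\mu x_i$ in these phases on jobs larger than $x_i$. This is the length of $\mu/2$ slots.

A \emph{piece} is a maximal subinterval of some phase $i$ during which one job larger than $x_i$ runs. Measure each piece in slots of its phase. Then the expected total length of all pieces is at least $K\mu/2\ge HK\kappa/4$.

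At most two pieces of a phase touch its endpoints. Every other piece is a maximal run of a job and is shorter than that job, so the job is preempted at some time. A job with $s\ge1$ preemptions has at most $2s$ maximal runs. The expected number of preemptions is at most $H(1+K\kappa)/\kappa\le2HK$. Hence the expected number of pieces is at most $6HK$.

Let $f_\pi$ be the number of slots fully contained in piece $\pi$. This is at least the length of $\pi$ minus two. Using $\kappa\ge96$, and then the Cauchy--Schwarz inequality, we get
\[
\E\Bigl[\sum_\pi f_\pi\Bigr]\ge HK\Bigl(\frac\kappa4-12\Bigr)\ge\frac{HK\kappa}8,\qquad
\E\Bigl[\sum_\pi f_\pi^2\Bigr]\ge\frac{(HK\kappa/8)^2}{6HK}=\frac{HK\kappa^2}{384}.
\]

\emph{Long stretches create a backlog.} The \emph{backlog} of a slot is the number of jobs that were released in its phase before the slot ends and have received no processing by then. The $s$-th full slot of a piece has backlog at least $s$. So the backlogs of all slots have expected sum at least $HK\kappa^2/768$.

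Given the history before a slot ends, the slot is the last of its phase with probability at least $1/\kappa$. The backlogs of the last slots of the phases therefore have expected sum at least $HK\kappa/768$. A job of size $x_i$ that is unprocessed at the end of phase $i$ of block $\rho$ has remaining size at least $x_i/2\ge y$ at time $t_\rho$. Hence $\sum_\rho\E[\Phi_\rho]\ge HK\kappa/768$. With \eqref{eq:phi}, this gives $8c\ge K\kappa/768$.
\end{proof}

The proof uses the preemption bound only on $I_0$, which has at least $H\ge n^{1/8}$ jobs. For an algorithm with $o(n)$ expected preemptions, it therefore applies to every fixed $\kappa\ge96$ once $n$ is large enough. Such an algorithm has competitive ratio $\omega(\log n)$.

\end{document}
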